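# Two Viewpoints Suffice for Local Conflicts in Permutation and Injection Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a dual viewpoint to a model of a permutation increases constraint propagation. Could some third viewpoint do much better? We show that for local conflicts it cannot. Consider injections from $n$ variables into $m$ values, where $n\le m\le n^2$. A conflict consists of domain restrictions and arbitrary constraints of bounded arity on $k$ of the primal and dual variables, each left with at most $\Delta$ options. It is local if $k\Delta^3\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Let $w$ be the level of consistency at which the combined primal and dual model detects the conflict, and suppose that $w\le n^{\varepsilon/6}$. Among all models with table constraints and arbitrary auxiliary variables, we prove that the smallest on which arc-consistency detects the conflict under every renaming of the variables and values has size $n^{\Theta(w)}$. Tuples of primal and dual variables attain this bound. Under the same assumptions, backtracking without learning on any model of polynomial size needs $2^{\Omega(w)}$ branches for most renamings, whatever the branching heuristic. The locality condition is nearly sharp, as the size bound fails for a conflict with $k\Delta^3=O(n\log^3 n)$.

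## 1. Introduction

A permutation can be described by the value of each variable or by the variable of each value. Hnich, Smith and Walsh (2004) compared models built from these primal and dual viewpoints. They proved that channelling between the two prunes more than primal not-equals constraints and less than a global all-different constraint, and they recommended redundant models with several viewpoints. Their comparison covers a fixed list of models. A modeller, however, can invent counters, orderings, sorting networks or any other function of the permutation, and channel into these as well. It is natural to ask whether any such viewpoint improves on the combined model in the way that the dual improves on the primal.

We compare the combined model with all of these models at once, one conflict at a time. A general purpose model should recognize a conflict whichever variables and values it happens to involve, so we consider all renamings of the conflict. We prove that the size of the best model is then determined, up to a polynomial, by the level of consistency that the combined model needs. The result allows arbitrary side constraints of bounded arity. It applies to models given by tables, to at most $n^2$ values, to local conflicts, and to levels of consistency up to a small power of $n$. We also cover backtracking with any dynamic variable and value ordering, but not nogood or clause learning.

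It was already known that no small model propagates all-different completely (Bessiere, Katsirelos, Narodytska, & Walsh, 2009). That result says that each small model misses some conflict. Ours identifies the classes of conflicts that small models can detect. For bounded arity, they are exactly those detected by a fixed level of consistency on the primal and dual variables.

Section 2 gives the definitions and Section 3 an example. Section 4 defines the width of a conflict and gives the upper bound. Section 5 proves the lower bound for an abstract form of propagation, and Section 6 applies it to models, search and circuits. Section 7 shows that a locality condition is needed. We close with related work (Section 8) and conclusions (Section 9).

## 2. Formal Background

We write $[n]=\{1,\dots,n\}$ and consider injections $f:[n]\to[m]$, where $n\le m\le n^2$ throughout. Permutations are the case $m=n$. The *primal* variables are $x_i=f(i)$. The *dual* variables are $d_j=f^{-1}(j)$, with a dummy value if $j$ is unused. The *channelling constraints* are $x_i=j$ iff $d_j=i$. We also regard $f$ as a set of *cells* of the array $[n]\times[m]$. A *line* is a row or a column, and a *matching* is a set of cells no two of which share a line.

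A *pattern* $P$ has disjoint sets $U$ and $V$ of names, for variables and values respectively. We put $K=U\cup V$ and $k=|K|\ge1$. Each $u\in U$ has a domain $D(u)\subseteq V\cup\{*\}$, and each $v\in V$ has a domain $D(v)\subseteq U\cup\{*\}$. The symbol $*$ means "not matched within the pattern". The largest domain size is $\Delta$.

An assignment $\alpha$ to the names must respect the domains and the channelling constraints $\alpha(u)=v$ iff $\alpha(v)=u$. It must also satisfy any number of further *side constraints*. We fix a bound $r\ge1$ on their arity. A *conflict* is a pattern with no solution. For $0<\varepsilon<1$, a pattern is *$\varepsilon$-local* iff
$$k\Delta^3\le n^{1-\varepsilon}.$$
With domains of bounded size, a local pattern may thus have on the order of $n^{1-\varepsilon}$ names.

A *placement* $\lambda$ maps $U$ injectively to rows and $V$ injectively to columns. An injection $f$ then gives an assignment $f^\lambda$ to the names. If $f(\lambda(u))=\lambda(v)$, then $f^\lambda(u)=v$ and $f^\lambda(v)=u$. All other names receive $*$. The placed problem asks for an $f$ such that $f^\lambda$ solves $P$.

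A *model* is a constraint satisfaction problem that includes the primal variables, and whose solutions project onto exactly the injections. Its other variables are arbitrary. Its constraints are tables of allowed tuples, of any arity. Its *size* $N$ is the total number of domain values and table entries. A model may be designed for a particular pattern, but it is chosen before the placement.

We post a placed problem on a model by deleting values and tuples. A value or tuple is deleted if there is a set $W$ of at most $r$ names such that, in every solution of the model that uses it, $f^\lambda$ violates a domain or side constraint within $W$. The constraints of the problem can therefore be expressed in every viewpoint. Posting them as ordinary constraints on the primal and dual variables is a special case. It amounts to deleting tuples from complete tables, which add $m^{O(r)}$ to the size.

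By AC we mean generalized arc-consistency. AC *refutes* a placement iff it empties a domain after the problem is posted. A *search tree* enforces AC at each node. If no domain is emptied, it chooses any variable of the model and splits its domain into two or more non-empty parts. The tree refutes the placement iff a domain is emptied at every leaf. The tree may depend on the placement in any way, so this includes all variable and value ordering heuristics.

## 3. An Example

Remove two opposite corners from a $q\times q$ chessboard, with $q$ even. Let $U$ be the black squares and $V$ the white squares, and let the domain of each square be its set of neighbours. A solution would be a tiling by dominoes. Since $|U|\ne|V|$, this pattern is a conflict. It has $\Delta\le4$ and no side constraints.

For any one placement in a permutation, a third viewpoint detects this conflict at once. Let $\chi$ colour each line 0 or 1. The *counter* for $\chi$ has variables $s_0,\dots,s_n$ with domains $\{-n,\dots,n\}$ and constraints
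$$s_0=0,\qquad s_i=s_{i-1}+\chi(\text{row }i)-\chi(\text{column }x_i),\qquad s_n=\sum_i\chi(\text{row }i)-\sum_j\chi(\text{column }j).$$
Every permutation satisfies these constraints. Give colour 1 to exactly the lines on which the board is placed. After posting, every increment is 0, whilst the last constraint requires $s_n=|U|-|V|$. Hence AC refutes the placement.

We cannot afford a counter for every placement, but a cleverer viewpoint might serve many placements simultaneously. We will see that for a large board no small model serves even half of them.

## 4. Width

We measure a conflict by the level of consistency it needs in the combined primal and dual model, using the game description of Kolaitis and Vardi (2000). A *$w$-strategy* for $P$ is a non-empty family $H$ of assignments, each to at most $w$ names, such that:

1. each member satisfies the domain, channelling and side constraints within the names it assigns;
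2. every restriction of a member is a member;
3. a member that assigns fewer than $w$ names can be extended within $H$ to any further name.

The *width* of a conflict is the least $w$ for which there is no $w$-strategy. This is the least $w$ at which enforcing strong $w$-consistency fails.

Both viewpoints matter here. Take $U=\{u\}$ and $V=\{v,v'\}$, with $D(u)=\{v,v',*\}$ and $D(v)=D(v')=\{u\}$. This conflict has width 2. In the primal not-equals model of a permutation, it leaves every variable at least $n-2$ values, so that model is strongly $(n-2)$-consistent.

For $w\ge2$, let $PD_w$ be the following model. For each non-empty set $Q$ of at most $w$ primal and dual variables, it has a variable $t_Q$. The values of $t_Q$ are the assignments to $Q$ that satisfy the channelling constraints within $Q$. When $Q$ is a singleton, we identify $t_Q$ with its member. For $Q\subset Q'$, a binary constraint says that $t_{Q'}$ restricts to $t_Q$.

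**Theorem 1** *The model $PD_w$ has size $n^{O(w)}$. If $r\le w$, then AC on $PD_w$ refutes every placement of every conflict of width at most $w$.*

**Proof:** There are at most $(2m+1)^w$ variables, each with at most $(m+1)^w$ values, which gives the size. Suppose that AC does not refute a placement. Take the surviving values of the $t_Q$ for which $Q$ consists of placed names. Read them as assignments to names, replacing everything outside the pattern by $*$, and add the empty assignment. Arc-consistency gives conditions 2 and 3. The channelling constraints hold by construction. A violation of any other constraint would survive in the restriction to its scope, where posting has deleted it. We therefore have a $w$-strategy, which is a contradiction. □

## 5. Arbitrary Viewpoints

We now prove a converse to Theorem 1. If a small model refutes many placements of a wide conflict, we construct a single injection on which one of its deductions is unsound.

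### 5.1 Pruning Systems

It is convenient to keep only the deductions that a model can make. A *pruning system* has a finite set of *literals*, each of which holds for some specified set of injections. One literal, $\top$, holds for all injections. A *rule* $z\leftarrow Y$ has a literal $z$ as its *head* and a set $Y$ of literals as its *body*. It must be sound: whenever $z$ holds for $f$, some member of $Y$ holds for $f$. We always include the rule $R_0=(\top\leftarrow\{\top\})$. The *size* $S$ is the number of literals plus the number of rules.

Given a placement $\lambda$, some literals are deleted at time 0. Each such literal $z$ must be *justified* by a set $W$ of at most $r$ names. That is, whenever $z$ holds for $f$, the assignment $f^\lambda$ violates a domain or side constraint within $W$. If the whole body of a rule is deleted by time $\tau$, its head is deleted by time $\tau+1$. The system *refutes* $\lambda$ iff $\top$ is eventually deleted.

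For the rest of this section, $P$ is an $\varepsilon$-local pattern with non-empty domains, and $n$ is sufficiently large in terms of $\varepsilon$. We set
$$\delta=\varepsilon/6,\qquad \gamma=n^{-\delta},\qquad \theta=1/\ln n,\qquad \kappa=e\Delta n^{\delta}\ln n .$$
Then $k\le n/2$ and $1\le\kappa\le n$. In particular $\kappa^\theta\le e$, and so
$$\Delta\kappa^{\theta-1}\le\theta\gamma. \tag{1}$$

### 5.2 Querying the Pattern

The set of placements for which a literal is deleted can be arbitrary. We show how to break any such set into pieces that fix a few names and are well spread on the others.

A *labelling* $\lambda$ gives each name $a$ a cell $\lambda_a=(\mathrm{row}_a,\mathrm{col}_a)$, with all rows distinct and all columns distinct. It induces the placement $u\mapsto\mathrm{row}_u$, $v\mapsto\mathrm{col}_v$, which we also call $\lambda$. The spare coordinate gives each name a private partner outside the pattern. A uniformly random labelling induces a uniformly random placement.

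For $F\subseteq K$, let $L_F$ be the number of labellings that agree with a given one on $F$. This does not depend on the given labelling. A *state* $(C,F)$ is a non-empty set $C$ of labellings that all agree on $F$. Its *density* is $|C|/L_F\le1$. It is *spread* iff, for all non-empty $W\subseteq K\setminus F$ and all $\lambda\in C$,
$$\frac{|\{\lambda'\in C:\lambda'|_W=\lambda|_W\}|}{|C|}\le\kappa^{|W|}\,\frac{L_{F\cup W}}{L_F}. \tag{2}$$

For each state, we fix a partition of $C$ as follows. While the remaining set is non-empty and not spread, choose $W$ and $\lambda$ that violate (2) for it. Remove all remaining labellings that agree with $\lambda$ on $W$. These form a *block* $C_i$, with query set $W_i=W$. If a non-empty spread set is left at the end, it is the *terminal block*.

The *run* of $\lambda\in C$ from $(C,F)$ is defined recursively.

- If $\lambda$ lies in the terminal block $C^*$, the run stops with *result* $(C^*,F)$.
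- If $\lambda\in C_i$, each $a\in W_i$ is *queried* and receives some *answer* in $D(a)$. Let $W'$ be the set of answers that lie in $K\setminus(F\cup W_i)$. The run continues from
$$\big(\{\lambda'\in C_i:\lambda'|_{W'}=\lambda|_{W'}\},\ F\cup W_i\cup W'\big).$$

Every run stops, since $F$ grows, and its result is a spread state containing $\lambda$. Fixing the cells of the answers can destroy spreadness and so cause further queries. The next lemma shows that such cascades are rarely long, however the answers are chosen. We call $\lambda$ *$j$-long* for a state iff some choice of answers makes its run from that state ask at least $j$ queries.

**Lemma 1** *For every integer $j$, a state $(C,F)$ of density $d$ has at most $L_F\,d^\theta\gamma^j$ labellings that are $j$-long.*

**Proof:** We use induction on $|K\setminus F|$. For $j\le0$, the claim holds because $|C|=L_Fd$ and $d,\gamma,\theta\le1$. For $j\ge1$, the terminal block contributes nothing. This also covers the base case $F=K$.

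Consider a block $C_i$, and put $q=|W_i|\ge1$. Let $d_i$ be the density of the remaining set just before $C_i$ is removed, and $d_{i+1}$ its density just after. Then $|C_i|=L_F(d_i-d_{i+1})$. Since (2) was violated,
$$g_i:=|C_i|/L_{F\cup W_i}>\kappa^q d_i .$$

Fix one of the at most $\Delta^q$ possible sets $W'$. The labellings that agree with $C_i$ on $F\cup W_i$ fall into classes of equal size according to their cells on $W'$. The densities of $C_i$ in these classes have mean $g_i$. By induction and the concavity of $s\mapsto s^\theta$, the number of members of $C_i$ that are $(j-q)$-long for their next state is at most
$$L_{F\cup W_i}\,g_i^\theta\gamma^{j-q}=|C_i|\,g_i^{\theta-1}\gamma^{j-q}\le|C_i|\,d_i^{\theta-1}\gamma^j\left(\kappa^{\theta-1}/\gamma\right)^q .$$
Summing over $W'$ and using (1), the block contributes at most $\theta\,|C_i|\,d_i^{\theta-1}\gamma^j$. As $s^{\theta-1}$ is decreasing, the sum over all blocks is at most
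$$L_F\gamma^j\sum_i\theta\,(d_i-d_{i+1})\,d_i^{\theta-1}\le L_F\gamma^j\int_0^d\theta s^{\theta-1}\,ds=L_F\,d^\theta\gamma^j. \qquad\square$$

### 5.3 Random Cells

The injection will be built from a sparse random set $E$ of cells. A cell of $E$ is *isolated* iff no other cell of $E$ shares a line with it. A distribution $\mu$ on matchings is *$\rho$-spread* iff $\Pr_{Z\sim\mu}[Y\subseteq Z]\le\rho^{|Y|}$ for every set $Y$ of cells.

**Lemma 2** *Let $\mu$ be a $\rho$-spread distribution on matchings of at most $\ell$ cells, where $\ell\ge1$. Let $t$ be a positive even integer, put $p=64\ell t\rho$, and suppose that $\ell mp\le1/50$. Let $E$ contain each cell independently with probability $p$. Then, with probability at least $1-2^{1-t}$, some matching in the support of $\mu$ consists of isolated cells of $E$.*

**Proof:** We may assume that the empty matching is not in the support. We first show that $E$ is likely to contain $t$ members of the support, no two of which meet a common line.

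Put $q=32\ell\rho$. As $p=2tq$, we can generate $E$ so that it contains $2t$ independent sets $E_1,\dots,E_{2t}$, each of which includes every cell independently with probability $q$. In round $s$, we look in $E_s$ for a member that avoids the lines of those already collected. We stop when we have $t$ members.

At most $2\ell t$ lines must be avoided. A sample from $\mu$ meets one of them with probability at most $2\ell tm\rho\le1/2$. Conditioning on avoiding them therefore gives a $2\rho$-spread distribution $\mu'$. Let
$$X=\sum_Z\mu'(Z)\,q^{-|Z|}\,\mathbf 1[Z\subseteq E_s].$$
Then $\mathbb E X=1$, and
$$\mathbb E X^2=\sum_{Z,Z'}\mu'(Z)\mu'(Z')\,q^{-|Z\cap Z'|}\le\max_Z\sum_{Y\subseteq Z}(2\rho/q)^{|Y|}\le\Big(1+\frac1{16\ell}\Big)^{\ell}\le e^{1/16}.$$
By the Cauchy–Schwarz inequality, the round succeeds with probability at least $e^{-1/16}\ge15/16$, whatever happened before. So we collect fewer than $t$ members with probability at most $\binom{2t}{t}16^{-t}\le4^{-t}$.

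To obtain isolation, fix an order on all such collections of $t$ members. Condition on a given collection $\mathcal Z$ being the first one contained in $E$. This says that its cells are present and that a decreasing event holds for the other cells.

At most $2\ell tm$ other cells share a line with a member of $\mathcal Z$, and each does so with at most two members. If no member consists of isolated cells, then at least $t/2$ of these other cells are present. This is an increasing event. Under a product measure, conditioning on a decreasing event cannot make an increasing event more likely (Harris, 1960). Its conditional probability is thus at most
$$\binom{2\ell tm}{t/2}p^{t/2}\le(4e\ell mp)^{t/2}\le2^{-t}.$$
The two failure probabilities add to at most $2^{1-t}$. □

### 5.4 The Lower Bound

**Theorem 2** *Fix $0<\varepsilon<1$ and let $n$ be sufficiently large. Let $\ell$ be an integer with $r\le\ell\le n^{\varepsilon/6}$, and let $P$ be an $\varepsilon$-local conflict of width greater than $4\ell$. Then a pruning system of size $S$ refutes at most a fraction $S^2n^{-\varepsilon\ell/6}$ of the placements of $P$.*

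**Proof:** Suppose that the fraction exceeds $S^2\gamma^\ell$. Then $S^2\gamma^\ell<1$, so $S^3\le n^\ell$. Let $H$ be a $4\ell$-strategy for $P$.

*Closed assignments.* Call $\alpha\in H$ *closed* iff every name that occurs as one of its values is itself assigned. By channelling, $\alpha(a)=b\ne*$ then implies $\alpha(b)=a$. A closed assignment to at most $4\ell-2$ names can be extended to a closed assignment that includes any given name. We extend it to that name and then, if necessary, to its value. We fix one way of making all such extensions.

For a closed $\alpha$ and a labelling $\lambda$, define the matching
$$\mathrm{cells}(\alpha,\lambda)=\{(\mathrm{row}_u,\mathrm{col}_v):u\in U,\ \alpha(u)=v\in V\}\ \cup\ \{\lambda_a:\alpha(a)=*\}.$$
If an injection $f$ contains this matching, then $f^\lambda$ extends $\alpha$. For a name with value $*$, this is because its spare coordinate lies outside the placement.

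*Discarding long runs.* Let $\nu$ be the number of literals, so that all deletions occur by time $\nu$. A *node* is a pair $(R,\tau)$, where $R$ is a rule and $0\le\tau\le\nu$. There are at most $S^2$ nodes. By recursion on $\tau$, we define two sets of labellings for each node:

- $B_{R,\tau}$ contains those for which the body of $R$ is deleted by time $\tau$, and which lie in no $X_{R',\tau'}$ with $\tau'<\tau$;
- $X_{R,\tau}$ contains those that are $\ell$-long for $(B_{R,\tau},\emptyset)$, and is empty if $B_{R,\tau}$ is empty.

By Lemma 1, each $X_{R,\tau}$ contains at most a fraction $\gamma^\ell$ of all labellings. Hence some refuted labelling $\lambda^0$ lies in none of these sets. It belongs to $B_{R_0,\nu}$.

*Positions.* A *position* at the node $(R,\tau)$ is a pair $(C,\alpha)$ with the following properties. The assignment $\alpha\in H$ is closed, and $(C,\operatorname{dom}\alpha)$ is the result of a run from $(B_{R,\tau},\emptyset)$ that asks fewer than $\ell$ queries, all answered according to $\alpha$. In particular, $(C,\operatorname{dom}\alpha)$ is spread and $|\operatorname{dom}\alpha|\le2\ell-2$.

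Running $\lambda^0$, and answering by closed extensions of the empty assignment, gives a position $(C^0,\alpha^0)$ at $(R_0,\nu)$. Put $Y^0=\mathrm{cells}(\alpha^0,\lambda^0)$.

Within the partition of a state, a non-terminal block is determined by its query set and the cells on that set. A position at a given node is therefore determined by a list of fewer than $\ell$ records, one for each query. A record gives the name, the answer, their cells, and whether the query is the last of its query set. There are at most $2k\Delta(nm)^2\le n^7$ possible records, so each node has at most $n^{7\ell}$ positions.

*Tasks.* A *task* consists of a node $(R,\tau)$, a position $(C,\alpha)$ at that node, and a literal $z$ in the body of $R$. There are at most $S^3n^{7\ell}\le n^{8\ell}$ tasks. Fix a task and let $\lambda\in C$. Since $z$ is deleted by time $\tau$ under $\lambda$, one of the following cases applies. We make a fixed choice whenever there is more than one option.

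(a) The literal $z$ is deleted at time 0, justified by a set $W$. Extend $\alpha$ to a closed $\beta$ that includes $W$.

(b) We have $\tau\ge1$, and $z$ is the head of a rule $R'$ whose body is deleted by time $\tau-1$. As $\lambda\in B_{R,\tau}$, we have $\lambda\in B_{R',\tau-1}\setminus X_{R',\tau-1}$. Run $\lambda$ from $(B_{R',\tau-1},\emptyset)$. Answer from $\alpha$, making closed extensions when needed, and let $\beta$ be the final assignment. The run asks fewer than $\ell$ queries. If its result is $(C',F')$, then $F'$ consists of the queried names and their partners under $\beta$. So $(C',\beta|_{F'})$ is a position at $(R',\tau-1)$, and $\lambda\in C'$.

In each case at most $2\ell$ names are added to $\alpha$, so the extensions exist in $H$. Put
$$Z(\lambda)=\mathrm{cells}(\beta,\lambda)\setminus\mathrm{cells}(\alpha,\lambda).$$
This is a matching of at most $\ell$ cells. Since $\alpha$ is closed, these cells involve only names outside $F=\operatorname{dom}\alpha$.

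We claim that, for $\lambda$ uniform in $C$, the distribution of $Z(\lambda)$ is $\rho$-spread with
$$\rho=\frac{4k\Delta\kappa^2}{nm}.$$
Let $Y$ be a set of $j\ge1$ cells. If $Y\subseteq Z(\lambda)$, each cell of $Y$ arises from a pair $(u,v)$ with $v\in D(u)$, or from a name $a$ with $*\in D(a)$. Different cells arise from disjoint sets of names outside $F$. There are at most $(k\Delta)^j$ ways to choose these origins. Each choice prescribes $j$ rows and $j$ columns, on at most $2j$ names. Among all labellings that agree with $C$ on $F$, this event has probability at most $((n-k)(m-k))^{-j}\le(4/nm)^j$. By (2), its probability within $C$ is larger by a factor of at most $\kappa^{2j}$. This proves the claim.

*Choosing the injection.* Nothing so far depends on an injection. Take $t=2\lceil4\ell\log_2n\rceil+4$ and $p=64\ell t\rho$. Then
$$\ell mp=256e^2\ell^2t\,(\ln n)^2\,\frac{k\Delta^3n^{2\delta}}{n}=O\big(n^{5\delta-\varepsilon}\log^3n\big)=o(1),$$
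so Lemma 2 applies to every task, with the same random set $E$. It fails for some task with probability at most $n^{8\ell}2^{1-t}\le1/8$. The probability that $E$ meets a line of $Y^0$ is at most $2\ell mp\le1/25$.

Choose $E$ so that neither event occurs. The isolated cells of $E$, together with $Y^0$, form a matching. Extend it to an injection $f$. Then $f$ contains $Y^0$, and for every task it contains $Z(\lambda)$ for some $\lambda\in C$.

*The contradiction.* Call a position $(C,\alpha)$ at $(R,\tau)$ *true* iff the head of $R$ holds for $f$, and $f$ contains $\mathrm{cells}(\alpha,\lambda)$. This matching is the same for every $\lambda\in C$. The position $(C^0,\alpha^0)$ is true, so we can take a true position with $\tau$ as small as possible.

As $R$ is sound, some literal $z$ in its body holds for $f$. For the corresponding task, choose $\lambda\in C$ with $Z(\lambda)\subseteq f$. Then $f$ contains $\mathrm{cells}(\beta,\lambda)$, so $f^\lambda$ extends $\beta$.

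In case (a), $f^\lambda$ satisfies all constraints within $W$, because $\beta\in H$. As $z$ holds for $f$, this contradicts the justification of $z$. In case (b), the head of $R'$ is $z$, so $(C',\beta|_{F'})$ is a true position at time $\tau-1$. This contradicts the choice of $\tau$. □

## 6. Theoretical Comparison

We can now compare an arbitrary model with the combined primal and dual model.

### 6.1 Arc-Consistency and Search

We treat propagation and search together, since AC alone is a search tree with one leaf.

**Theorem 3** *Let $\varepsilon$, $n$, $\ell$ and $P$ be as in Theorem 2. On a model of size $N$, the fraction of placements of $P$ that are refuted by some search tree with at most $T$ leaves is at most*
$$N^{4\log_2T+6}\;n^{-\varepsilon\ell/6}.$$

**Proof:** For each injection, fix a solution of the model that extends it. Take as literals $\top$, the values of the variables and the tuples of the constraints. A value or tuple holds for $f$ iff the solution fixed for $f$ uses it. Besides $R_0$, there are three kinds of rules:

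- a tuple is deleted when one of its values is;
- a value is deleted when all the tuples supporting it in some constraint are;
- $\top$ is deleted when all the values of some variable are.

These rules are sound and they enforce AC. The deletions made by posting are justified. The system has size at most $N^2+3N+2\le2N^2$.

To include search, we use nested probing in the manner of Kullmann (1999). Let $h=\lfloor\log_2T\rfloor$. A *context* $\sigma$ is a sequence of at most $h$ value literals. For each context $\sigma$ and literal $z$, introduce a literal $(\sigma,z)$ that holds iff $z$ and all members of $\sigma$ hold. We identify $(\emptyset,z)$ with $z$, and copy the rules above into each context. For $|\sigma|<h$ and each value literal $y$, add the rules
$$(\sigma y,z)\leftarrow\{(\sigma,z)\},\qquad(\sigma y,y')\leftarrow\emptyset,\qquad(\sigma,y)\leftarrow\{(\sigma y,\top)\}.$$
Here $z$ is any literal, and $y'$ is any other value of the same variable as $y$. These rules are sound. The new system has size at most $4N^2(N+1)^h\le N^{2h+3}$.

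Consider a node of a refuting tree whose subtree has fewer than $2^{h-|\sigma|+1}$ leaves. We claim that, if everything deleted at the node is deleted in context $\sigma$, then $(\sigma,\top)$ is deleted. We use induction on the subtree. The claim is immediate at a leaf.

At any other node, choose a child with the most leaves. Every other child has fewer than $2^{h-|\sigma|}$ leaves, so $|\sigma|<h$. Let $y$ be a value in the part given to one of these other children. Context $\sigma y$ makes all the deletions of that child. By induction $(\sigma y,\top)$ is deleted, and hence so is $(\sigma,y)$. Once all such values are deleted, context $\sigma$ makes all the deletions of the chosen child. Applying the induction hypothesis to that child proves the claim.

The claim applies to the root with $\sigma=\emptyset$. So this one system refutes every placement that has a refuting tree with at most $T$ leaves. Theorem 2 now gives the bound. □

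### 6.2 The Smallest Models

Theorems 1 and 3 together show that tuples of primal and dual variables are optimal up to a polynomial, for each local conflict separately.

**Theorem 4** *Fix $\varepsilon$ and $r$, and let $n$ be sufficiently large. Let $P$ be an $\varepsilon$-local conflict of width $w\le n^{\varepsilon/6}$.*

1. *The smallest model on which AC refutes every placement of $P$ has size $n^{\Theta(w)}$. The same holds if only half of the placements must be refuted.*
2. *Fix $c$. If search trees with at most $T$ leaves refute at least half of the placements of $P$ on a model of size at most $n^c$, then $w=O(1+\log T)$.*

*The constants depend only on $\varepsilon$, $r$ and $c$.*

**Proof:** The upper bound in part 1 is Theorem 1, applied to $PD_{\max(w,r,2)}$. If $w\le4r$, part 2 is trivial, and the lower bound in part 1 holds because every model has size at least $n$. Otherwise, take $\ell=\lfloor(w-1)/4\rfloor$, so that $\ell\ge r$ and $\ell\ge w/8$. Theorem 3 gives
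$$N^{4\log_2T+6}\ge\tfrac12\,n^{\varepsilon w/48}.$$
Taking $T=1$ gives part 1, and using $N\le n^c$ gives part 2. □

Thus, under these assumptions, whatever a polynomial model achieves with $T$ branches, the combined model achieves without search at consistency level $O(1+\log T)$.

For a fixed class of conflicts, the restrictions on locality and width disappear.

**Theorem 5** *Fix $r$, and let $\mathcal C$ be any class of conflicts. The following are equivalent.*

1. *There are models $M_n$ of permutations of $[n]$, of size polynomial in $n$, such that AC on $M_n$ refutes every placement of every member of $\mathcal C$ with $|U|,|V|\le n$.*
2. *The members of $\mathcal C$ have bounded width.*

**Proof:** Theorem 1 shows that 2 implies 1. Conversely, suppose that $M_n$ has size $O(n^c)$. Any fixed member of $\mathcal C$ is $\frac12$-local, and has width at most $n^{1/12}$, once $n$ is large enough. Theorem 4 then bounds its width in terms of $c$ and $r$ alone. □

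### 6.3 Higher Levels of Consistency

Enforcing a fixed higher level of consistency on the other model does not change these conclusions. Given a binary model, introduce a variable for each set of at most three of its variables, whose values are the consistent assignments to that set. Link these variables by restriction, as in $PD_3$. The new model has size $N^{O(1)}$, and AC on it fails whenever enforcing strong path-consistency on the old model fails. Strong path-consistency is in turn stronger than singleton arc-consistency, path inverse consistency and restricted path-consistency (Debruyne & Bessière, 1997). Hence, on binary models, Theorem 5 and the lower bound in part 1 of Theorem 4 hold for all of these properties.

### 6.4 Monotone Circuits

Without side constraints, our result becomes a statement about bipartite matching. Let $m=n$. Let $G_\lambda$ be the complete bipartite graph on the rows and columns, less the edges forbidden by the placed domains. If $P$ is a conflict, $G_\lambda$ has no perfect matching.

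**Theorem 6** *Let $\varepsilon$, $n$, $\ell$ and $P$ be as in Theorem 2, with $m=n$, $r=1$ and no side constraints. Consider a monotone circuit of fan-in two with $s$ gates, counting inputs, that accepts every graph with a perfect matching. It rejects $G_\lambda$ for at most a fraction $(3s+3)^2n^{-\varepsilon\ell/6}$ of the placements.*

**Proof:** Take a literal for each gate, which holds for $f$ iff the gate outputs 1 on the graph of $f$. A gate $g=g_0\vee g_1$ gives the rule $g\leftarrow\{g_0,g_1\}$. A gate $g=g_0\wedge g_1$ gives the rules $g\leftarrow\{g_0\}$ and $g\leftarrow\{g_1\}$. Add $R_0$ and a rule that deletes $\top$ when the output is deleted. At time 0, delete the inputs for edges missing from $G_\lambda$. Each is justified by one name. A gate is then deleted iff it outputs 0 on $G_\lambda$. The size is at most $3s+3$, and Theorem 2 applies. □

We return to the chessboard. If its width is $w$, enforcing strong $w$-consistency gives a resolution refutation of the usual domino clauses with $q^{O(w)}$ steps. Every such refutation has size $2^{\Omega(q)}$ (Dantchev & Riis, 2001), so $w=\Omega(q/\log q)$. Take $q=2\lfloor n^{1/4}\rfloor$, $\varepsilon=1/3$ and $\ell=\lfloor n^{1/18}\rfloor$. Then any model on which AC refutes half of the placements has size $2^{n^{\Omega(1)}}$, as does any circuit of the kind above that rejects half of them. This is so even though the conflict is planar, its domains have at most four values, and one counter suffices for each placement.

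## 7. Conflicts That Constrain Every Variable

A local conflict leaves most of the variables free. Deep in a search tree, nearly all of them may already be assigned. In this situation a third viewpoint can help. The following theorem shows that the bound $n^{1-\varepsilon}$ in Theorem 4 cannot be raised to $n^{1+\varepsilon}$.

**Theorem 7** *For all large $n$, there is a conflict with no side constraints, with $k\Delta^3=O(n\log^3n)$ and with width greater than $\lfloor\log_2n\rfloor$, every placement of which is refuted by AC on a permutation model of size $n^{O(1)}$.*

**Proof:** Let $q=\lfloor\log_2n\rfloor$ and $|U|=|V|=n$. The pattern has two groups $(U_1,V_1)$ and $(U_2,V_2)$, with $|U_1|=|V_2|=q+1$ and $|V_1|=|U_2|=q$. Names in $U_i$ have domain $V_i$, and names in $V_i$ have domain $U_i$. The remaining names form $n-2q-1$ fixed pairs, in which each name has only its partner in its domain. This is a conflict with $k=2n$ and $\Delta=q+1$.

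Consider the assignments $\alpha$ to at most $q$ names that respect the domains, and for which the sets $\{a,\alpha(a)\}$ are pairwise equal or disjoint. If fewer than $q$ names are assigned, any further name either has a partner already or has an unused name in its domain. These assignments therefore form a $q$-strategy.

For the model we use colour coding (Alon, Yuster, & Zwick, 1995). Choose a family of colourings of the lines such that every colouring of every set of $4q+2$ lines agrees with some member. By a union bound, a random family of size $O(2^{4q}q\log n)=n^{O(1)}$ has this property with positive probability. Add the counter for each member to the primal not-equals model.

Given a placement, choose a member that is 1 on the first group and 0 on the second. After posting, every increment of its counter is a constant, and the rows in the two groups have increment 0. AC thus fixes $s_1,s_2,\dots$ in turn, and the increments add up to the contribution of the fixed pairs. The required value of $s_n$ exceeds this by $|U_1|-|V_1|=1$, so a domain is emptied. □

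## 8. Related Work

Geelen (1992) proposed dual viewpoints for permutations, and Cheng, Choi, Lee and Wu (1999) developed redundant modelling with channelling constraints. Hnich et al. (2004) ordered the primal, dual and combined models by tightness. Choi, Lee and Stuckey (2007) gave conditions under which constraints in a combined model add no propagation. These studies compare given models, whereas we quantify over all models of a given size.

Bessiere, Katsirelos, Narodytska and Walsh (2009) related decompositions of propagators to monotone circuits. Using the bound of Razborov (1985), they showed that generalized arc-consistency on all-different has no polynomial decomposition into clauses. The circuit bound for matching was raised to $2^{n^{1/3-o(1)}}$ by Cavalar, Göös, Riazanov, Sofronova and Sokolov (2025), and to $2^{\Omega(\sqrt n)}$ by Rao (2026), who used a spread lemma for matchings. These worst-case exponents are better than the one that follows from Theorem 6. Our contribution is a bound for each local conflict, including sparse ones and ones with side constraints, that matches the upper bound up to a constant factor in the exponent over the range of Theorem 4.

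The closest result in method is the lifting theorem of Garg, Göös, Kamath and Sokolov (2020). It turns the resolution width of a formula into a monotone circuit lower bound by hiding each variable among many copies. It can be read as an analogue of Theorem 4 in which only variables are renamed and there is no permutation constraint. Our greedy partition adapts the density-restoring partition of Göös, Pitassi and Watson (2020). The use of spread families in lifting follows Lovett, Meka, Mertz, Pitassi and Zhang (2022), and Lemma 2 is an elementary relative of the spread lemma of Alweiss, Lovett, Wu and Zhang (2021).

Two further difficulties arise for injections. First, values are renamed too, so the answer to a query is another hidden name whose position must also be fixed. Lemma 1 controls the resulting cascade. Second, all the answers must fit into one injection, which contains only a $1/m$ fraction of the cells. Fixing names together with their partners ensures that each new cell is spread in both coordinates, and this pays for the sparsity.

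## 9. Conclusions

We have compared the combined primal and dual model with every model that can be written with tables and auxiliary variables. For a local conflict of bounded arity and width $w\le n^{\varepsilon/6}$, the best model for arc-consistency has size $n^{\Theta(w)}$, and tuples of primal and dual variables attain this size.

Three lessons follow for modelling. First, for such conflicts the dual viewpoint has a special status. Omitting it can raise the required level of consistency from a constant to nearly $n$, whilst adding any further viewpoint saves at most a polynomial in size. Second, on models of polynomial size, search is worth only logarithmically many levels of consistency, however good the heuristic. Third, other viewpoints can give larger savings when they exploit something that our assumptions exclude. Examples are knowing where the conflict lies, as in Section 3, or knowing that almost all variables are assigned, as in Section 7.

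Two questions remain open. For conflicts that are not local, Theorem 7 gains logarithmically many levels of consistency, and we do not know whether a polynomial model can gain more than polylogarithmically many. We also do not know how much arbitrary viewpoints can help a solver that learns clauses of unrestricted length over them.
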